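# Online Auctions with Server Costs: A Short Proof of the Welfare Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Huang, Wu, Li and Lau analyze an online VM auction for servers with superlinear power costs and infinitesimal demands. Their main theorem bounds its competitive ratio in social welfare by an explicit quantity $\alpha_1$. We prove this bound, for the same auction and parameters, from one tangent line and the inequality $\ln w\le w-1$. No dual program, conjugate function or differential allocation-payment condition is needed, and the constant $4$ in $\alpha_1$ improves to at most $e$.

The bound holds on every run that respects the server capacities. All runs do so if the auction's value bound applies in each time slot. The original paper asserts this under a weaker, time-aggregated value bound, under which we show that no online algorithm is $\alpha_1$-competitive in general. The same proof gives an explicit error term for finite demands. It also gives the paper's profit guarantee, with its dependence on the smallest cost exponent made explicit.

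**Keywords:** Cloud Computing; Auction; Pricing; Online Algorithms; Convex Costs

## 1. INTRODUCTION

An IaaS provider sells virtual machines (VMs) without knowing which requests will follow. Each sale raises its operating cost and uses capacity that a later user may value more. The auction PD$_1$ of Zhang et al. [1] handles both effects with a posted price that grows polynomially at low load and exponentially at high load.

Their main result [1, Theorem 3] is that PD$_1$ is $\alpha_1$-competitive in social welfare. The proof forms a Fenchel dual, computes the conjugate of the cost, and tracks primal and dual increments. It reduces these to a differential inequality, which is then checked on each branch of the price, with two subcases per branch.

**Our Contributions.** *First*, we replace this analysis by two comparisons with the provider's *revenue*. For each resource:

- the provider's cost is at most a $1/(1+\beta)$ fraction of revenue, where $1+\beta$ is the cost exponent;
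- selling any feasible amount at the final price would earn a profit of at most $\theta C$ times revenue, where $C$ is the capacity and $\theta$ is the growth rate of the exponential branch.

Each comparison takes a few lines, and the second treats both branches and all $\beta>0$ at once. Together they give the ratio $(1+1/\beta)\theta C$, maximized over resources, which is at most $\alpha_1$. The whole proof is Sec. 4.1.2. Like [1], it takes demands to be infinitesimal.

*Second*, we separate the ratio from feasibility. Our inequality holds on every run, with cost given by the power formula. It is therefore the guarantee of [1] whenever the run stays within capacity. A per-slot value bound ensures this. The time-aggregated bound of [1] does not, and no change of algorithm can repair the statement under that bound (Appendix A).

*Third*, the same inequality yields the profit guarantee [1, Theorem 5], with an explicit term for the smallest cost exponent, and a version of the welfare guarantee for finite demands.

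**Organization.** Sec. 2 reviews earlier analyses and Sec. 3 fixes the model. Sec. 4 proves the welfare and profit bounds, Sec. 5 treats finite demands, and Sec. 6 concludes. The appendices contain counterexamples and one deferred proof, none of which Sec. 4 depends on.

## 2. RELATED WORK

Blum et al. [2] introduced online pricing with production costs. Their Structural Lemma reduces the welfare analysis, without duality, to one inequality per item. The summation in our proof of Theorem 1 is their argument, which we give in full. Huang and Kim [3] derive the integral form of that inequality from Fenchel duality and treat power costs through a differential equation. Neither paper analyzes the two-branch price of PD$_1$, for which the per-item inequality is where the work lies.

Tan et al. [4, 5] find optimal prices under both convex costs and capacities by solving boundary value problems. Sang et al. [6] describe whole families of optimal prices through dynamical systems. These works obtain optimal ratios for other price functions. Our aim is a short analysis of PD$_1$ itself.

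The closest analysis is that of [1]. Part (a) of our Lemma 1 is its Lemma 4, with a shorter proof. That paper also uses this markup to pass from profit to revenue, but only on the exponential branch and in differential form. Our contribution is part (b), a single revenue bound for the whole curve, which removes the need for the differential condition and its cases. The tangent step is a form of Young's inequality, and the two-inequality format resembles smoothness arguments [7, 8].

The random price increase in Sec. 4.2 is the mechanism of [1], which builds on Awerbuch et al. [9]. The per-slot value bound corresponds to Assumption 3 of [4]. The lower bound in Appendix A adapts the standard argument that competitive ratios must grow with request durations [10, 11].

## 3. PROBLEM MODEL

### 3.1 Cloud System and Bids

There are $R$ resource types, $S$ servers and $T$ time slots. A *cell* $j=(r,s,t)$ is resource $r$ on server $s$ in slot $t$. It has capacity $C_j=C_{rs}>0$ and cost

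$$f_j(y)=h_{rs}\,y^{1+\beta_{rs}},\qquad h_{rs},\beta_{rs}>0. \tag{1}$$

We use (1) for all $y\ge0$ and treat capacity as a separate constraint. In [1] the cost is $+\infty$ above capacity, so the two conventions agree on feasible allocations.

Bids arrive one at a time. Bid $i$ has value $b_i>0$ and demands $d_{ir}(t)\ge0$, which are zero outside its requested interval. Placing it on server $s$ adds $d_{ir}(t)$ to the load of each cell $(r,s,t)$. Write $D_{ir}=\sum_t d_{ir}(t)$.

### 3.2 Objectives and Assumptions

The *welfare* of an allocation is the value of its accepted bids minus the cost of all cells. $OPT$ is the largest welfare of an allocation that respects the capacities. *Profit* is payments minus cost.

As in [1, Definition 2 and Theorem 3], Sec. 4 uses the *small-demand model*, in which each demand is an infinitesimal increment of load. The payments collected by a cell are then the integral of its price, and a last sale does not overshoot a capacity. Sec. 5 removes this idealization.

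The auction takes a parameter $U_r>0$ for each resource. We distinguish two conditions on it:

$$b_i\le U_r\,D_{ir}\quad\text{for all } i,r; \tag{A}$$

$$b_i\le U_r\,d_{ir}(t)\quad\text{whenever } d_{ir}(t)>0. \tag{B}$$

In [1], $U_r$ is the smallest number satisfying (A). Our welfare inequality needs neither condition. We use (B) to ensure feasibility.

## 4. ONLINE AUCTIONS FOR WELFARE AND PROFIT

### 4.1 Social Welfare

#### 4.1.1 Auction Design

We recall PD$_1$, omitting the index of the cell. Let

$$\Lambda=\ln\frac{U_r}{f'(C)},\qquad \delta=\max\{2,(1+\beta)^{1/\beta}\},\qquad \theta=\frac{\delta}{C}\max\Big\{\beta,\frac{\Lambda}{\delta-1}\Big\}.$$

These are the parameters of [1, Lemma 3]. They satisfy

$$2\le\delta\le e,\qquad \delta^\beta\ge1+\beta,\qquad \theta C\ge\delta\beta. \tag{2}$$

The unit price at load $y$ is the continuous increasing function

$$p(y)=\begin{cases}f'(\delta y), & y\le C/\delta,\\ f'(C)\,e^{\theta(y-C/\delta)}, & y> C/\delta.\end{cases} \tag{3}$$

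**Auction Mechanism.** When bid $i$ arrives, each server quotes the cost of its demands at the current unit prices. Let $\hat p_i$ be the lowest quote and $u_i=\max\{0,b_i-\hat p_i\}$. If $u_i>0$, the bid is placed on a server with the lowest quote and pays $\hat p_i$. Otherwise it is rejected.

The ratio claimed in [1], and the one we prove, are

$$\alpha_1=\max_j\,\max\Big\{4(1+\beta_j),\ \frac{2(1+\beta_j)}{\beta_j}\Lambda_j\Big\},\qquad \gamma=\max_j\Big(1+\frac1{\beta_j}\Big)\theta_jC_j .$$

#### 4.1.2 Analysis

Let $P(y)=\int_0^y p(w)\,dw$ be the revenue of a cell at load $y$.

**LEMMA 1.** *For all $y\ge0$ and $0\le z\le C$:*

*(a) $p(y)\ge(1+\beta)f'(y)$, and hence $P(y)\ge(1+\beta)f(y)$;*

*(b) $z\,p(y)-f(z)\le\theta C\,P(y)$.*

PROOF. (a) If $w=\delta y/C>1$, then (2) gives $\theta(y-C/\delta)\ge\beta(w-1)\ge\beta\ln w$, so $p(y)\ge f'(C)w^\beta=f'(\delta y)$. Thus for every $y$ we have $p(y)\ge f'(\delta y)=\delta^\beta f'(y)\ge(1+\beta)f'(y)$.

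(b) Let $x=\min\{y,C/\delta\}$. By (3),

$$p(x)=f'(\delta x),\qquad \delta P(x)=f(\delta x),\qquad p(y)-p(x)=\theta\big(P(y)-P(x)\big).$$

The convex function $f$ lies above its tangent at $\delta x$, and $\delta x f'(\delta x)=(1+\beta)f(\delta x)$. Hence

$$f(z)\ \ge\ f(\delta x)+(z-\delta x)f'(\delta x)\ =\ z\,p(x)-\delta\beta P(x).$$

Since $z\le C$ and $\delta\beta\le\theta C$,

$$z\,p(y)-f(z)\ \le\ z\theta\big(P(y)-P(x)\big)+\delta\beta P(x)\ \le\ \theta C\,P(y).\qquad\square$$

**THEOREM 1.** *In the small-demand model, the welfare $W$ of every run of PD$_1$ satisfies*

$$OPT\le\gamma W\le\alpha_1W.$$

*If (B) holds, every run respects the capacities.*

PROOF. Let $y_j$ be the final loads and $\Pi=\sum_j\big(P_j(y_j)-f_j(y_j)\big)$. Fix an optimal allocation, with loads $z_j\le C_j$.

Suppose that allocation places bid $i$ on server $s$. Then $b_i$ is at most $u_i$ plus the quote that $i$ received from $s$. This quote can only grow if we evaluate it at the final prices. Summing over these bids, and using $u_i\ge0$ for the others, gives

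$$\begin{aligned}OPT&\le\sum_iu_i+\sum_j\big(z_j\,p_j(y_j)-f_j(z_j)\big)\\&\le\sum_iu_i+\sum_j\theta_jC_j\,P_j(y_j)\ \le\ \sum_iu_i+\gamma\,\Pi.\end{aligned}\tag{4}$$

The second step is Lemma 1(b). The third is Lemma 1(a), in the form $P\le(1+1/\beta)(P-f)$.

In the small-demand model $\Pi$ is the provider's profit, so $W=\sum_iu_i+\Pi\ge0$. For each cell,

$$\Big(1+\frac1\beta\Big)\theta C=\max\Big\{\delta(1+\beta),\ \frac{\delta}{\delta-1}\cdot\frac{1+\beta}{\beta}\,\Lambda\Big\}.$$

As $2\le\delta\le e<4$, this gives $2\le\gamma\le\alpha_1$. Thus (4) yields $OPT\le\gamma W\le\alpha_1W$.

Finally, $p(C)\ge f'(C)e^{\Lambda}=U_r$. Under (B), a bid that needs a full cell is quoted at least $U_r\,d_{ir}(t)\ge b_i$ by that server, and so is not placed there. □

### 4.2 Profit

#### 4.2.1 Auction Design

As in [1], assume $L_rD_{ir}\le b_i\le U_rD_{ir}$ for all $i$ and $r$, with $L_r>0$. Let $\chi=\max_rRU_r/L_r$ and $k=\max\{1,\lceil\log_2\chi\rceil\}$.

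The auction RPD$_1$ simulates PD$_1$. For each winner $i$ of the simulation it sets

$$q_i=\max\Big\{\hat p_i,\ \frac1R\sum_rL_rD_{ir}\Big\}.$$

It draws $\eta=1$ with probability $1/2$, and each of $\eta=2,4,\dots,2^k$ with probability $1/(2k)$. It sells at price $\eta q_i$ if $\eta q_i\le b_i$. The simulated loads are updated whether or not the sale occurs.

The real loads never exceed the simulated ones, so RPD$_1$ is feasible whenever PD$_1$ is. The value bounds give $q_i\le b_i\le2^kq_i$.

#### 4.2.2 Analysis

**THEOREM 2.** *In the small-demand model, under the value bounds above, RPD$_1$ has expected welfare at least $OPT/(2\gamma)$. Its expected profit is at least*

$$\frac{OPT}{2\gamma+\max\{8k,\ 4(1+1/\beta_{\min})\}},\qquad\text{where }\beta_{\min}=\min_j\beta_j .$$

PROOF. Let $c_i$ be the cost that winner $i$ adds in the simulation. By Lemma 1(a), $c_i\le\hat p_i/(1+\beta_{\min})\le q_i$. By convexity, a real sale to $i$ adds cost at most $c_i$.

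Each winner buys with probability at least $1/2$, and then adds welfare at least $b_i-c_i\ge0$. The expected welfare is therefore at least $W/2\ge OPT/(2\gamma)$.

The expected profit is at least $\sum_ig_i$, where

$$g_i=\mathbb E\big[(\eta q_i-c_i)\,\mathbf 1\{\eta q_i\le b_i\}\big].$$

Every value of $\eta$ contributes a nonnegative amount. The outcome $\eta=1$ gives $g_i\ge(q_i-c_i)/2$, so $\Pi\le2\sum_ig_i$.

If $b_i<2q_i$, the same outcome gives $g_i\ge b_i/\big(4(1+1/\beta_{\min})\big)$. Otherwise some $\eta\ge2$ has $b_i/2\le\eta q_i\le b_i$. For this $\eta$ we have $c_i\le\eta q_i/2$, so $g_i\ge b_i/(8k)$.

Substitute these bounds and $u_i\le b_i$ into (4). □

The profit ratio is $O(\alpha_1+\log\chi)$ whenever $\alpha_1\ge1+1/\beta_{\min}$. The proof of [1, Theorem 5] takes this inequality for granted. It holds if $\beta_{\min}\ge1/4$, or if every $\Lambda_j\ge1/2$. In general the extra term cannot be dropped (Appendix B).

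## 5. EXTENSION TO FINITE DEMANDS

Now let demands be finite, with $d_{ir}(t)\le\varepsilon C_{rs}$ for all $i,r,s,t$. Some error term is unavoidable, since the first bid is quoted zero and may be worth less than its cost.

**THEOREM 3.** *Every run of PD$_1$ satisfies*

$$OPT\le\gamma(W+\Delta),\qquad\text{for some }\ 0\le\Delta\le\varepsilon\sum_jC_j\,p_j(y_j).$$

PROOF. Inequality (4) did not use small demands. Let $\Delta$ be $\sum_jP_j(y_j)$ minus the total payment, so that $\sum_iu_i+\Pi=W+\Delta$.

A sale that moves a cell from load $a$ to load $a'$ contributes $\int_a^{a'}(p(w)-p(a))\,dw$ to $\Delta$. This lies between $0$ and $\varepsilon C\,(p(a')-p(a))$, and the upper bounds telescope. □

With value bounds, the error becomes multiplicative and feasibility can be made exact.

**COROLLARY 1.** *Fix the cloud system and positive constants $L_r,U_r$. Suppose the bids satisfy (B) and $b_i\ge L_rD_{ir}$. As $\varepsilon\to0$, PD$_1$ keeps all loads below $(1+\varepsilon)C_j$ and satisfies $OPT\le(1+O(\varepsilon))\gamma W$. If each $\theta_j$ is replaced by $\theta_j/(1-2\varepsilon)$, the same bound holds and no capacity is exceeded. The hidden constant does not depend on the bids.*

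The proof is in Appendix C.

## 6. CONCLUDING REMARKS

The welfare guarantee of PD$_1$ rests on two comparisons with revenue, and both come from the condition $\theta C\ge\delta\beta$. This condition keeps the exponential branch above the polynomial it replaces, which bounds the cost. It also makes the revenue of the polynomial branch cover the tangent term, which bounds the optimum. The value bound $U_r$ is needed only for feasibility, and for that purpose the time-aggregated form is not enough.

## 7. REFERENCES

[1] X. Zhang, Z. Huang, C. Wu, Z. Li, and F. C. M. Lau, "Online Auctions in IaaS Clouds: Welfare and Profit Maximization with Server Costs," in *Proc. of ACM SIGMETRICS*, 2015. Our statement numbers and corrections refer to this version, not to the 2017 journal version.

[2] A. Blum, A. Gupta, Y. Mansour, and A. Sharma, "Welfare and Profit Maximization with Production Costs," in *Proc. of IEEE FOCS*, 2011.

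[3] Z. Huang and A. Kim, "Welfare Maximization with Production Costs: A Primal Dual Approach," in *Proc. of ACM-SIAM SODA*, 2015.

[4] X. Tan, A. Leon-Garcia, Y. Wu, and D. H. K. Tsang, "Online Combinatorial Auctions for Resource Allocation with Supply Costs and Capacity Limits," *IEEE JSAC*, vol. 38, no. 4, 2020.

[5] X. Tan, B. Sun, A. Leon-Garcia, Y. Wu, and D. H. K. Tsang, "Mechanism Design for Online Resource Allocation: A Unified Approach," arXiv:2004.09640, 2020.

[6] H. Sang, B. Sun, and X. Tan, "Beyond a Single Optimal Design: A Dynamical Systems Characterization of Online Allocation with Convex Costs," arXiv:2609.22651, 2026.

[7] T. Roughgarden, "Intrinsic Robustness of the Price of Anarchy," in *Proc. of ACM STOC*, 2009.

[8] Nguyen Kim Thang, "Online Primal-Dual Algorithms with Configuration Linear Programs," in *Proc. of ISAAC*, 2020.

[9] B. Awerbuch, Y. Azar, and A. Meyerson, "Reducing Truth-telling Online Mechanisms to Online Optimization," in *Proc. of ACM STOC*, 2003.

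[10] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-Competitive On-Line Routing," in *Proc. of IEEE FOCS*, 1993.

[11] B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui, D. Towsley, and D. H. K. Tsang, "The Online Knapsack Problem with Departures," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, no. 3, 2022.

## APPENDIX

### A. CONDITION (A) IS NOT ENOUGH

Take $R=S=C=1$, $f(y)=y^2/2$ and $U=e$. Then $\delta=\theta=2$ and $\alpha_1=8$, and $p(y)=e^{2y-1}$ for $y\ge1/2$.

*PD$_1$ can exceed capacity.* Let every bid request $2\varepsilon$ in one slot and $\varepsilon$ in the next, with value $3e\varepsilon$. Condition (A) holds with equality. While the first slot has load $y\le1.1$, the quote is

$$\varepsilon\big(2p(y)+p(y/2)\big)\le\varepsilon\big(2e^{1.2}+e^{0.1}\big)<7.8\,\varepsilon<3e\varepsilon .$$

The load therefore passes $1.1$, however small $\varepsilon$ is. This contradicts the capacity claim in [1, Appendix D].

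*No feasible online algorithm attains $\alpha_1$.* For $m=1,\dots,n$, phase $m$ arrives at time $m$ and has $1/\varepsilon$ bids. Each requests $\varepsilon$ in the slots $n+1,\dots,n+2^m$ and has value $e2^m\varepsilon$. Again (A) holds with equality. If the input stops after phase $m$, then $OPT\ge(e-\frac12)2^m$.

Let $x_m$ be the expected fraction of phase $m$ that the algorithm accepts. All bids use slot $n+1$, so $\sum_mx_m\le1$. The expected welfare after phase $m$ satisfies $W_m\le e\sum_{l\le m}2^lx_l$, and hence $\sum_m2^{-m}W_m\le2e$.

For some $m$, therefore, $W_m\le2^m\cdot2e/n$. The competitive ratio is at least $n(e-\frac12)/(2e)>0.4n$, which exceeds $\alpha_1$ for $n\ge20$.

### B. THE PROFIT RATIO DEPENDS ON $\beta_{\min}$

Take $R=S=C=1$, $f'(y)=y^\beta$ with $\beta<1$, $L=1/4$ and $U=1/2$. Then $\alpha_1\le8$ and $\chi=2$.

Let small bids of unit value $0.49$ have positive demand in one common slot only. Let their total demand $Y$ satisfy $p(Y)=(1+\beta)Y^\beta=1/4$. Two further bids of negligible size can be added so that $L$ and $U$ are attained. Accepting everything shows that $OPT\ge0.24\,Y$.

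Every bid of unit value $0.49$ wins in the simulation, and it buys exactly when $\eta=1$, at unit price $1/4$. By Jensen's inequality, the expected profit is at most

$$\frac Y8-f\Big(\frac Y2\Big)=\frac Y8\Big(1-\frac{2^{-\beta}}{(1+\beta)^2}\Big)\le\frac{\beta Y}{2}.$$

The ratio of $OPT$ to expected profit is thus $\Omega(1/\beta)$, although $\alpha_1+\log\chi$ stays bounded.

### C. PROOF OF COROLLARY 1

PROOF. Under (B), a cell is sold only while its price is below $U_r$. Since $p(C)\ge U_r$, all loads stay below $(1+\varepsilon)C$.

With the modified $\theta$, the bound $\delta\ge2$ gives $p((1-\varepsilon)C)\ge U_r$, so all loads stay below $C$. Lemma 1 and Theorem 3 remain valid because (2) does, and $\gamma$ grows by the factor $1/(1-2\varepsilon)$.

In both versions the final prices are bounded independently of the bids. Hence $\Delta\le K\varepsilon$ for a constant $K$. Choose a constant $\lambda\in(0,1/e]$ with $p_j(\lambda C_j)\le L_r/(2R)$ for every cell $j=(r,s,t)$.

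Suppose first that every $y_j\le\lambda C_j$. Then each bid $i$ is quoted at most $b_i/2$ and wins. Since $f'\le p$, it adds cost at most $b_i/2$. Thus $W\ge\frac12\sum_ib_i\ge OPT/\gamma$.

Otherwise, Lemma 1(a) gives

$$W+\Delta\ \ge\ \Pi\ \ge\ \kappa:=\min_j\beta_jf_j(\lambda C_j)>0 .$$

So $\Delta\le(K\varepsilon/\kappa)(W+\Delta)$. For small $\varepsilon$ this gives $W+\Delta\le W/(1-K\varepsilon/\kappa)$, and Theorem 3 completes the proof. □
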